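# A SHORT CONVERGENCE PROOF FOR THE POLAK-WARDI CONCEPTUAL ALGORITHM FOR PROBLEMS WITH SINGULAR VALUE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Wardi devised a phase I-phase II algorithm for minimizing a cost subject to bounds on the singular values of a matrix. Their main theorem states that accumulation points of the conceptual form of the algorithm are stationary and, under a constraint qualification, feasible. This paper gives a short proof which needs neither nonsmooth calculus nor eigenvector perturbation theory. The cost and the matrix are assumed to be continuously differentiable on an open set containing the accumulation point; analyticity is not needed.

## 1. Introduction

Robustness specifications for multivariable control systems lead to inequalities on singular values, which can lose differentiability where they coalesce. Cullum, Donath and Wolfe [C.2] dealt with this difficulty, for sums of eigenvalues, by computing search directions from the eigenvectors of a whole cluster. Polak and Wardi [P.1] combined clusters with the phase I-phase II methods of [P.2]. Their main result, Theorem 3.1 of [P.1], establishes the convergence of the resulting conceptual algorithm for a single frequency.

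The proof in [P.1] first computes the generalized gradient [C.1] of the constraint function, in eleven steps based on analytic perturbation theory [R.1]. It then establishes continuity of the gradient sets for fixed cluster sizes, extracts subsequences on which these sizes are constant, and treats three cases with the help of Lebourg's mean value theorem [L.1]. The later algorithm models in [P.4, P.5] organize arguments of this kind around generalized gradients. Their hypotheses must still be verified for the eigenvalue sets. Oustry [O.1], for affine matrix functions, and Noll and Apkarian [N.1], for nonlinear ones, proved convergence of related but different algorithms within the theory of bundle methods. The use of a spectral gap to guarantee descent is present in this earlier work.

We show that the theorem follows from two observations about one Hermitian matrix. First, the eigenvalues left out of the cluster are more than $\varepsilon$ below the largest one. By completing a square, we find that they spoil the predicted descent along a step of size $s$ by only $O(s^2/\varepsilon)$. Second, the eigenvalues in the cluster are within $m\varepsilon$ of the largest one, where $m$ is the order of the constrained matrix. The first observation forces $\varepsilon$ to zero, and the second allows us to pass to the limit.

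The inequality behind the first observation is not new. It is a one-sided form of the quadratic residual bounds in [M.1, L.2]. A similar splitting of a Rayleigh quotient appears in [E.1], and a bound of this type is used for spectral bundle methods in [D.1]. The general plan of proving uniform descent near nonstationary points is also classical [P.3]. Our contribution is the reduction of the whole theorem to these observations. Nothing from the works cited is used in the proof. We know of no shorter proof, although our step-by-step comparison is with [P.1] only.

Section 2 states the algorithm and Section 3 proves the theorem. Two routine verifications are carried out in Appendix A.

## 2. The Problem and the Algorithm

Given $0\le \ell\le u<\infty$, consider the problem

$$\min\{f(x)\mid \ell\le\sigma^k(x)\le u,\ k=1,\dots,m\},\tag{2.1}$$

where the $\sigma^k(x)$ are the singular values of a complex $m\times m$ matrix $G(x)$.

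**Assumption 2.1:** The functions $f$ and $G$ are continuously differentiable on an open set $X\subset\mathbb R^n$. □

In [P.1], $G$ is analytic. The cost is described there as differentiable, and continuity of its gradient is used in taking limits.

We recall the definitions of [P.1], with evident misprints corrected. Let $y^1(x)\ge\dots\ge y^m(x)$ be the eigenvalues of $Q(x)\triangleq G(x)^*G(x)$, and let

$$\psi_u\triangleq y^1-u^2,\qquad \psi_\ell\triangleq \ell^2-y^m,\qquad \psi\triangleq\max\{\psi_u,\psi_\ell\}.\tag{2.2}$$

Thus $x$ is feasible if and only if $\psi(x)\le0$. For $\varepsilon\ge0$, with $y^0=+\infty$, $y^{m+1}=-\infty$ and $k$ ranging over $1,\dots,m$, let

$$k_u\triangleq\min\{k\mid y^k(x)-y^{k+1}(x)>\varepsilon\},\qquad k_\ell\triangleq\max\{k\mid y^{k-1}(x)-y^k(x)>\varepsilon\}.$$

Let $V_u$ be the span of the eigenvectors of $Q(x)$ for $y^1,\dots,y^{k_u}$, and $V_\ell$ the span of those for $y^{k_\ell},\dots,y^m$. Writing $\partial_j=\partial/\partial x^j$, define

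$$\nabla_u^\varepsilon(x)\triangleq\operatorname{co}\{(w^*\partial_jQ(x)w)_{j=1}^n\mid w\in V_u,\ \|w\|=1\},\tag{2.3}$$

and define $\nabla_\ell^\varepsilon(x)$ in the same way from $V_\ell$. Next, let

$$\nabla^\varepsilon(x)\triangleq\begin{cases}\nabla_u^\varepsilon(x)&\text{if }\psi_u(x)>\psi_\ell(x)+\varepsilon,\\ -\nabla_\ell^\varepsilon(x)&\text{if }\psi_\ell(x)>\psi_u(x)+\varepsilon,\\ \operatorname{co}\big(\nabla_u^\varepsilon(x)\cup-\nabla_\ell^\varepsilon(x)\big)&\text{otherwise,}\end{cases}\tag{2.4}$$

$$\nabla_f^\varepsilon(x)\triangleq\begin{cases}\operatorname{co}\big(\{\nabla f(x)\}\cup\nabla^\varepsilon(x)\big)&\text{if }\psi(x)\ge-\varepsilon,\\ \{\nabla f(x)\}&\text{otherwise.}\end{cases}\tag{2.5}$$

These two sets are compact and convex subsets of $\mathbb R^n$. Their points of least norm are denoted by $h_{\psi,\varepsilon}(x)$ and $h_{f,\varepsilon}(x)$, respectively. With $\gamma\geq1$ and $\Gamma(x)\triangleq e^{-\gamma\max\{\psi(x),0\}}$, let

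$$h_\varepsilon(x)\triangleq\Gamma(x)h_{f,\varepsilon}(x)+(1-\Gamma(x))h_{\psi,\varepsilon}(x),\tag{2.6}$$

$$\theta_\varepsilon(x)\triangleq-\max\{\|\Gamma(x)h_{f,\varepsilon}(x)\|^2,\ \|(1-\Gamma(x))h_{\psi,\varepsilon}(x)\|^2\}.\tag{2.7}$$

Finally, with $\beta\in(0,1)$ and $E\triangleq\{0,1,\beta,\beta^2,\dots\}$, let

$$\varepsilon(x)\triangleq\max\{\varepsilon\in E\mid\theta_\varepsilon(x)\le-\varepsilon\},\qquad h(x)\triangleq h_{\varepsilon(x)}(x),\qquad\bar\theta(x)\triangleq\theta_{\varepsilon(x)}(x).\tag{2.8}$$

**Algorithm 2.1** (Conceptual Algorithm 3.1 of [P.1])

*Data:* $x_0\in X$.

*Parameters:* $\alpha,\beta,\eta\in(0,1)$, $\gamma\ge1$, $M>0$.

*Step 0:* Set $i=0$.

*Step 1:* Compute $h(x_i)$. If it is zero, stop.

*Step 2:* Let $s_i$ be the largest integer power of $\eta$ in $(0,M]$ which is acceptable at $x_i$. Here $s$ is *acceptable* at $x$ if, with $h=h(x)$, we have $x-sh\in X$ and

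$$\psi(x-sh)\le\psi(x)-\alpha s\|h\|^2\qquad\text{when }\psi(x)>0,\tag{2.9a}$$

$$f(x-sh)\le f(x)-\alpha s\|h\|^2\ \text{ and }\ \psi(x-sh)\le0\qquad\text{when }\psi(x)\le0.\tag{2.9b}$$

*Step 3:* Set $x_{i+1}=x_i-s_ih(x_i)$, increase $i$ by one, and return to Step 1. □

The following constraint qualification is needed only for feasibility. Assumption 3.1 of [P.1] imposes it also where $\psi(x)=0$.

**Assumption 2.2:** If $x\in X$ and $\psi(x)>0$, then $h_{\psi,0}(x)\ne0$. □

## 3. Convergence of the Algorithm

Assumption 2.1 is in force throughout this section. We stack the two constraints in the usual way, by setting

$$A(x)\triangleq\begin{pmatrix}Q(x)-u^2I&0\\0&\ell^2I-Q(x)\end{pmatrix},\qquad v(x,z)\triangleq(z^*\partial_jA(x)z)_{j=1}^n\quad(z\in\mathbb C^{2m}).$$

Then $\psi(x)=\lambda_{\max}(A(x))=\max_{\|z\|=1}z^*A(x)z$. Matrix norms are operator norms. In particular, $\lambda_{\max}$ is Lipschitz with constant 1 and $\psi$ is continuous.

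The next two propositions, proved in Appendix A, restate the definitions in the form we need.

**Proposition 3.1:** For $x\in X$ and $\varepsilon\ge0$, there is an invariant subspace $V=V_\varepsilon(x)$ of $A(x)$ such that:

a) $\nabla^\varepsilon(x)=\operatorname{co}\{v(x,z)\mid z\in V,\ \|z\|=1\}$.

b) The eigenvalues of $A(x)$ on $V$ are at least $\psi(x)-m\varepsilon$, and those on $V^\perp$ are less than $\psi(x)-\varepsilon$. □

By b), $V_0(x)$ is the eigenspace for $\psi(x)$ and is contained in $V_\varepsilon(x)$. Hence $\nabla^0(x)\subset\nabla^\varepsilon(x)$ and $\nabla_f^0(x)\subset\nabla_f^\varepsilon(x)$, so that

$$\theta_0(x)\le\bar\theta(x)\le0.\tag{3.1}$$

**Proposition 3.2:** Let $x\in X$, $\varepsilon=\varepsilon(x)$ and $h=h(x)$.

a) If $\psi(x)\ge-\varepsilon$, then $\langle\xi,h\rangle\ge\|h\|^2$ for all $\xi\in\nabla^\varepsilon(x)$.

b) If $\psi(x)\le0$, then $\langle\nabla f(x),h\rangle\ge\|h\|^2$.

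c) $\|h\|^2\ge\varepsilon$. □

The nondifferentiability of $\psi$ is handled by the following inequality.

**Lemma 3.1:** Let $x\in X$ and $\varepsilon>0$, and let $h\in\mathbb R^n$ satisfy $\langle\xi,h\rangle\ge\|h\|^2$ for all $\xi\in\nabla^\varepsilon(x)$. Put $B=\sum_jh^j\partial_jA(x)$ and $D=B-\|h\|^2I$. Then, for all $s\ge0$,

$$\lambda_{\max}(A(x)-sB)\le\psi(x)-s\|h\|^2+s^2\|D\|^2/\varepsilon.\tag{3.2}$$

**Proof:** Let $V=V_\varepsilon(x)$. Since $z^*Bz=\langle v(x,z),h\rangle$, Proposition 3.1a) shows that $p^*Dp\ge0$ for all $p\in V$. Write any unit vector as $z=p+q$, with $p\in V$ and $q\in V^\perp$. Then

$$z^*Dz=p^*Dp+q^*Dp+z^*Dq\ge-2\|D\|\,\|q\|,$$

while Proposition 3.1b) gives $z^*A(x)z\le\psi(x)-\varepsilon\|q\|^2$. Therefore

$$z^*(A(x)-sB)z\le\psi(x)-s\|h\|^2+2s\|D\|\,\|q\|-\varepsilon\|q\|^2.$$

The last two terms add up to at most $s^2\|D\|^2/\varepsilon$. □

**Lemma 3.2:** Let $S\subset X$ be compact and let $\bar\varepsilon>0$. There is an $\bar s\in(0,M]$ such that every $s\in(0,\bar s]$ is acceptable at every $x\in S$ with $\varepsilon(x)\ge\bar\varepsilon$.

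**Proof:** For such an $x$, write $\varepsilon=\varepsilon(x)$ and $h=h(x)$, and define $B,D$ as in Lemma 3.1. The vector $h$ is a convex combination of $\nabla f(x)$ and vectors $v(x,z)$ with $\|z\|=1$. Hence $h$, $B$ and $D$ are bounded uniformly in $x$.

For small $s$, the segments from $x$ to $x-sh$ therefore lie in one compact subset of $X$, on which the derivatives of $f$ and $A$ are uniformly continuous. Thus $A(x-sh)=A(x)-sB+o(s)$ and $f(x-sh)=f(x)-s\langle\nabla f(x),h\rangle+o(s)$, uniformly in $x$. Proposition 3.2 and Lemma 3.1 now give, again uniformly,

$$\psi(x-sh)\le\psi(x)-s\|h\|^2+o(s)\qquad\text{if }\psi(x)\ge-\varepsilon,\tag{3.3a}$$

$$\psi(x-sh)\le-\varepsilon+O(s)\qquad\text{if }\psi(x)<-\varepsilon,\tag{3.3b}$$

$$f(x-sh)\le f(x)-s\|h\|^2+o(s)\qquad\text{if }\psi(x)\le0.\tag{3.3c}$$

Choose $\bar s$ so that, for $s\le\bar s$, the $o(s)$ terms are at most $(1-\alpha)\bar\varepsilon s$ and the $O(s)$ term is at most $\bar\varepsilon$. Since $\|h\|^2\ge\varepsilon\ge\bar\varepsilon$, the tests (2.9) are satisfied. □

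**Lemma 3.3:** If $x_i\to\hat x$ in $X$ and $\varepsilon(x_i)\to0$, then $\theta_0(\hat x)=0$.

**Proof:** For large $i$, choose $\delta_i\in E$ with $\delta_i>\varepsilon(x_i)$ and $\delta_i\to0$. By the maximality in (2.8), $-\delta_i<\theta_{\delta_i}(x_i)\le0$.

Any unit vectors $z_i\in V_{\delta_i}(x_i)$ satisfy $z_i^*A(x_i)z_i\ge\psi(x_i)-m\delta_i$. Each of their accumulation points thus lies in $V_0(\hat x)$. By compactness of the unit sphere, the distance from $v(x_i,z_i)$ to $\nabla^0(\hat x)$ tends to zero, however the $z_i$ are chosen. Since $\nabla^0(\hat x)$ is convex, it follows that

$$\sup\{\operatorname{dist}(\xi,\nabla^0(\hat x))\mid\xi\in\nabla^{\delta_i}(x_i)\}\to0.$$

The same holds for the sets (2.5). Indeed, $\nabla f(x_i)\to\nabla f(\hat x)$. If $\psi(\hat x)\ge0$, then $\nabla^0(\hat x)\subset\nabla_f^0(\hat x)$; otherwise $\nabla_f^{\delta_i}(x_i)=\{\nabla f(x_i)\}$ for large $i$.

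Consequently $\|h_{\psi,0}(\hat x)\|\le\liminf\|h_{\psi,\delta_i}(x_i)\|$ and $\|h_{f,0}(\hat x)\|\le\liminf\|h_{f,\delta_i}(x_i)\|$. As $\Gamma$ is continuous, $0\ge\theta_0(\hat x)\ge\lim\theta_{\delta_i}(x_i)=0$. □

We can now prove the theorem of Polak and Wardi, together with the fact that their algorithm is well defined.

**Theorem 3.1:** Suppose that Assumption 2.1 holds. Then the step size in Algorithm 2.1 exists whenever Step 2 is reached. If $\hat x\in X$ is an accumulation point of the iterates, or the point at which the algorithm stops, then $\bar\theta(\hat x)=0$. If Assumption 2.2 also holds, then $\psi(\hat x)\le0$.

**Proof:** If $\varepsilon(x)=0$, then Lemma 3.3, applied to a constant sequence, gives $\theta_0(x)=0$, and hence $h(x)=0$. Thus Step 2 is reached only with $\varepsilon(x_i)>0$, and $s_i$ exists by Lemma 3.2. If the algorithm stops at $\hat x$, then $\varepsilon(\hat x)=0$ by Proposition 3.2c), and so $\theta_0(\hat x)=0$.

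Suppose next that $x_i\to\hat x$ along an infinite index set $K$. Let $F=\psi$ if every iterate is infeasible, and $F=f$ otherwise. A feasible iterate has only feasible successors. Hence (2.9) and Proposition 3.2c) give, for all large $i$,

$$F(x_{i+1})\le F(x_i)-\alpha s_i\,\varepsilon(x_i).\tag{3.4}$$

The sequence $F(x_i)$ is eventually monotone and tends to $F(\hat x)$ along $K$. It therefore converges, and $s_i\varepsilon(x_i)\to0$.

Given $\bar\varepsilon>0$, apply Lemma 3.2 to $S=\{\hat x\}\cup\{x_i\mid i\in K\}$. Each $i\in K$ with $\varepsilon(x_i)\ge\bar\varepsilon$ has $s_i\ge\eta\bar s$, so there are only finitely many such $i$. Thus $\varepsilon(x_i)\to0$ along $K$, and Lemma 3.3 gives $\theta_0(\hat x)=0$.

In both cases $\bar\theta(\hat x)=0$ by (3.1). Moreover, $(1-\Gamma(\hat x))h_{\psi,0}(\hat x)=0$ by (2.7). If $\psi(\hat x)>0$, this forces $h_{\psi,0}(\hat x)=0$, which Assumption 2.2 excludes. □

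The requirement $\hat x\in X$ merely ensures that $\bar\theta(\hat x)$ is defined. It holds automatically when $\|G(x)\|\to\infty$ at the boundary of $X$, the situation envisaged in [P.1], because $\psi(x_i)\le\max\{\psi(x_0),0\}$.

With a little more smoothness, the explicit form of (3.2) also yields a rate.

**Corollary 3.1:** Suppose that Assumption 2.1 holds, that the first derivatives of $f$ and $G$ are locally Lipschitz, and that Algorithm 2.1 constructs an infinite sequence in a compact set $S\subset X$. Then $\sum_i\varepsilon(x_i)^2<\infty$. In particular, $\min_{i<N}\varepsilon(x_i)=O(N^{-1/2})$.

**Proof:** The Taylor remainders in the proof of Lemma 3.2 are now $O(s^2\|h\|^2)$, and $\|D\|=O(\|h\|)$, uniformly on $S$. Since $\varepsilon\le1$, the $o(s)$ terms in (3.3) can be replaced by $Ls^2\|h\|^2/\varepsilon$, and the $O(s)$ term by $Ls$, with $L$ independent of $x\in S$ and of $\varepsilon=\varepsilon(x)>0$. Hence there is a $c\in(0,M]$ such that every positive $s\le c\,\varepsilon(x_i)$ is acceptable at $x_i$. It follows that $s_i\ge\eta c\,\varepsilon(x_i)$. Now sum (3.4), noting that $F$ is bounded on $S$. □

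## 4. Conclusion

The proof differs from that of [P.1] in three respects. First, the estimate (3.2) holds for finite steps and involves the spectrum at the current point only. It replaces the calculation of the generalized gradient, the nonsmooth mean value theorem and the continuity of eigenspaces. Second, the cluster enters only through the two bounds of Proposition 3.1b), so its size never has to be tracked. Third, the only semicontinuity required is at $\varepsilon=0$, where it comes from compactness of the unit sphere.

We have treated the main theorem of [P.1]. The implementable variant and the outer approximations scheme, Theorems 3.2 and 4.1 of that paper, are separate results and are not reproved here.

## Appendix A: Proofs of Propositions 3.1 and 3.2

**Proof of Proposition 3.1:** We omit the argument $x$. Let $W_u=V_u$ if $\psi_u\ge\psi-\varepsilon$, and $W_u=\{0\}$ otherwise. Define $W_\ell$ likewise, and let $V=W_u\oplus W_\ell\subset\mathbb C^{2m}$. This subspace is invariant under $A$.

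a) The three cases in (2.4) are those in which only $W_u$, only $W_\ell$, or both are nonzero. For a unit vector $z=(z_u,z_\ell)\in V$, the $j$th component of $v(x,z)$ is

$$z_u^*(\partial_jQ)z_u-z_\ell^*(\partial_jQ)z_\ell.$$

So $v(x,z)$ is a convex combination of points of $\nabla_u^\varepsilon$ and $-\nabla_\ell^\varepsilon$, with weights $\|z_u\|^2$ and $\|z_\ell\|^2$. Conversely, the choices $z_\ell=0$ and $z_u=0$ produce all the vectors which generate (2.4).

b) The largest eigenvalue of the first block of $A$ is $\psi_u$. If $W_u=\{0\}$, all eigenvalues of this block are less than $\psi-\varepsilon$. Otherwise, those on $W_u$ are linked to $\psi_u\ge\psi-\varepsilon$ by at most $m-1$ gaps of size at most $\varepsilon$, and so are at least $\psi-m\varepsilon$. The remaining ones lie beyond a gap larger than $\varepsilon$, and so are less than $\psi_u-\varepsilon\le\psi-\varepsilon$. The same argument applies to the second block. □

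**Proof of Proposition 3.2:** The point $g$ of least norm in a compact convex set satisfies $\langle\xi,g\rangle\ge\|g\|^2$ for every $\xi$ in the set. Write $h_f$, $h_\psi$ and $\Gamma$ for $h_{f,\varepsilon}(x)$, $h_{\psi,\varepsilon}(x)$ and $\Gamma(x)$.

a) Here $\xi$ belongs to both sets (2.4) and (2.5). By convexity of the squared norm,

$$\langle\xi,h\rangle\ge\Gamma\|h_f\|^2+(1-\Gamma)\|h_\psi\|^2\ge\|h\|^2.$$

b) Here $\Gamma=1$ and $h=h_f$, and $\nabla f(x)\in\nabla_f^\varepsilon(x)$.

c) Either $\Gamma=1$, or else $\psi(x)>0$, in which case $h_\psi\in\nabla_f^\varepsilon(x)$ and $\langle h_\psi,h_f\rangle\ge0$. In both cases

$$\|h\|^2\ge\|\Gamma h_f\|^2+\|(1-\Gamma)h_\psi\|^2\ge-\theta_\varepsilon(x)\ge\varepsilon.\qquad\square$$
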